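# The Entropy of the Eigenvalues of a Discrete Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

The eigenvalues of $XX^T$ are studied when the $p\times n$ matrix $X$ has i.i.d. bounded integer elements that are not constant modulo any prime, and $c_0n\le p\le n-n^{1/5}$. It is shown that two spectra, computed with and without the last observation, carry all but a vanishing fraction of the entropy of $X$. A single spectrum carries asymptotically at least one quarter, so its entropy is of order $np$. The same fractions hold for symmetric matrices with zero diagonal and independent elements of this kind. In particular, the graphs on $n$ vertices have at least $2^{n^2/4-o(n^2)}$ distinct spectra. The proof counts lattices, one prime at a time.

*AMS subject classifications:* Primary 60B20; Secondary 62B10, 05C50.

*Key words and phrases:* Sample covariance matrix, entropy, inverse eigenvalue problem, cospectral graphs.

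## 1. INTRODUCTION

Let $\xi$ be a bounded integer-valued random variable that is not constant modulo any prime. (1.1)

For example, $\xi$ may take the values $0,1$ or the values $-1,0,1$. The values $\pm1$ alone are excluded. From independent copies of $\xi$ we form matrices $M_0,\dots,M_n$ in two ways.

*Model I.* The copies fill a $p\times n$ matrix $X$ with columns $x_1,\dots,x_n$, and $M_t=\sum_{j\le t}x_jx_j^T$. We assume $c_0n\le p\le n-n^{1/5}$ for a fixed $c_0>0$. (1.2)

*Model II.* The copies lie above the diagonal of a symmetric $n\times n$ matrix $X$ with zero diagonal. Here $M_t$ is the leading $t\times t$ block, $x_t$ is the part of column $t$ above the diagonal, and $p=n-1$. (1.3)

We identify the spectrum of $M_t$ with its characteristic polynomial $\chi_t$. The Shannon entropy $H(X)$ equals $npH(\xi)$ in Model I and $\binom n2H(\xi)$ in Model II.

Jonsson [5] proved that the first $m$ power sums of the eigenvalues of a sample covariance matrix are jointly asymptotically normal. There $m$ is fixed, and the standardized data need only a finite fourth moment, so they may be discrete. The first $p$ power sums determine the spectrum, and with it every test criterion based on eigenvalues. Our question is how widely their joint law is spread for discrete data. Equivalently, how much of the sample survives its reduction to $p$ eigenvalues?

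Later limit theorems for linear statistics (Bai and Silverstein [1]), local laws (Knowles and Yin [6]) and results on extreme gaps (Bourgade [2]) work at polynomial precision. Eigenvalues rounded to such precision have entropy $O(n\log n)$. Local limit theorems for subgraph counts (Sah and Sawhney [13]) reach exact values, but concern polynomials of fixed degree. Conjectures of van Dam and Haemers [3] for graphs, and of Vu [15] for symmetric sign matrices, predict that the exact spectrum almost always determines the matrix up to obvious symmetries. Koval and Kwan [7] constructed $e^{cn}$ graphs that are determined in this way.

Under (1.1), and in both models, we prove
$$H(\chi_{n-1},\chi_n)=(1-o(1))H(X),\qquad H(\chi_n)\ge(\tfrac14-o(1))H(X).$$
The first relation is asymptotically exact, and the second gives the true order $n^2$. We know of no earlier lower bound of this order, either for these entropies or for the logarithm of the number of spectra of graphs.

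The closest earlier work is that of Wang and Xu [17] and Wang [16]. They use the spectra of a graph and its complement to obtain a rational orthogonal matrix, and give arithmetic conditions that force it to be a permutation. Wang and Yu [18] relate its denominator to the discriminant, and (2.2) below is a quantitative form of their idea. We do not verify such conditions for random matrices. Instead we bound the total cost of their failure. We also borrow the passage from eigenvectors to anti-concentration used by Tao and Vu [14] and O'Rourke and Touri [10], and the short lists of primes used by Nguyen and Wood [8]. Lemma 2.5 is an arithmetic analogue of the no-gaps delocalization of Rudelson and Vershynin [12].

We record three elementary tools. Let $x$ have independent coordinates distributed as $\xi$, and let $\alpha$ be the least atom of $\xi$. For a $k$-dimensional space $V$ of vectors over any field,
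$$P(x\perp V)\le(1-\alpha)^k,\tag{1.4}$$
because orthogonality determines $k$ coordinates from the others (Odlyzko [9]).

Next, (1.1) implies that $\phi(\theta)=Ee^{2\pi i\theta\xi}$ satisfies $|\phi(\theta)|\le e^{-c\theta^2}$ for $|\theta|\le\frac12$. If an integer vector $w$ has $b$ coordinates prime to $R$, then Fourier inversion and Hölder's inequality give
$$P(\langle w,x\rangle\equiv0\bmod R)\le\frac1R\sum_{j=0}^{R-1}|\phi(j/R)|^b\le\frac1R+\frac C{\sqrt b}.\tag{1.5}$$

Finally, write $S=M_{n-1}$, $T=M_n$ and $x=x_n$. Put $x^+=x$ in Model I. In Model II let $x^+$ be the last unit vector, and extend $p$-vectors by a zero. In both models, for every $p$-vector $u$,
$$Tu=Su+\langle x,u\rangle x^+.\tag{1.6}$$
Thus an eigenvector of $S$ orthogonal to $x$ is an eigenvector of $T$, and an eigenvector of $T$ orthogonal to $x^+$ is one of $S$. If $Su=\lambda u$ and $Tu^+=\mu u^+$, then
$$(\mu-\lambda)\langle u,u^+\rangle=\langle x,u\rangle\langle x^+,u^+\rangle.\tag{1.7}$$
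These facts hold over every field and at every step from $M_t$ to $M_{t+1}$. Also, with $\varepsilon(z)=1$ in Model I and $\varepsilon(z)=z$ in Model II,
$$\chi_n(z)/\chi_{n-1}(z)=\varepsilon(z)-\langle x,(z-S)^{-1}x\rangle.\tag{1.8}$$

*Notations.* Positive constants $c,C$ depend only on $c_0$ and the law of $\xi$, and $n$ is large. The letter $q$ denotes a prime, and $\langle u,w\rangle=\sum u_iw_i$ over any ring. We put $L=\mathbb Z^p$ and $L^+=L+\mathbb Zx^+$. A star denotes the dual lattice. An integer matrix $A$ makes the integer vectors a $\mathbb Z[z]$-module, with $z$ acting as $A$.

## 2. A LIMIT THEOREM FOR TWO CONSECUTIVE SPECTRA

THEOREM 2.1. *Assume* (1.1) *and either* (1.2) *or* (1.3). *To each pair of polynomials one can attach a list of at most $\exp(n^{15/8})$ matrices, such that the list attached to $(\chi_{n-1},\chi_n)$ contains $M_n$ with probability tending to* 1. *The same is true for $X$, with lists of size at most $\exp(Cn^2/\log n)$.*

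*Remark* 2.1. Over the reals, the two spectra determine $(S,x)$ only up to an orthogonal transformation. The theorem says that few positions of the integer lattice need to be considered.

*Proof of Theorem* 2.1. Let $f$ and $g$ be the minimal polynomials of $S$ and $T$. They have simple roots. Let $h$ be their monic greatest common divisor, and put
$$\kappa=\deg h,\qquad J=\big|\mathbb Z[z]/(f,f',g,g')\big|.\tag{2.1}$$
Both numbers are finite and depend only on the two spectra. The first lemma bounds the number of candidates in terms of $\kappa$, $J$ and the number of generators of $L$. The other lemmas estimate these three quantities.

LEMMA 2.1. *Fix the characteristic polynomials of $S$ and $T$, and an integer $r\ge1$. Consider the integer pairs $(S,x)$, with $S$ symmetric and $\|S\|,|x|\le n^3$, that give these polynomials and for which $L$ is generated over $\mathbb Z[S]$ by $r$ vectors of length at most $n^3$. Their number is at most*
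$$2^pp!\,J^{2r^2}\exp(Cr^2\kappa n\log n).$$

*Proof.* Let $P_\lambda$ and $P_\lambda^+$ be the spectral projections of $S$ and $T$. By (1.8), the two polynomials determine each $|P_\lambda x|$. By (1.6), an eigenvalue of only one of the two matrices is simple. If that matrix is $S$, then also $P_\lambda x\ne0$.

(1) For each pair choose generators $w_1,\dots,w_r$, and put $w_0=x$. The *record* of the pair consists of the numbers
$$\langle w_i,P_\lambda w_j\rangle,\qquad\langle w_i,P_\lambda^+x^+\rangle\qquad(0\le i,j\le r,\ h(\lambda)=0).$$
The matrix $B(z)=f(z)(z-S)^{-1}$ is an integer polynomial in $z$ and $S$, and $B(\lambda)=f'(\lambda)P_\lambda$. There is a corresponding formula for $T$. Hence the record is determined by the remainders modulo $h$ of $O(r^2)$ integer polynomials. Each remainder has $\kappa$ integer coefficients of modulus at most $n^{Cn}$. So there are at most $\exp(Cr^2\kappa n\log n)$ records.

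(2) Fix $(S,x)$, and let $(\hat S,\hat x)$, with generators $\hat w_i$, have the same record. The eigenspace of $S$ at $\lambda$ is spanned by the $P_\lambda w_i$ if $h(\lambda)=0$, and by $P_\lambda x$ otherwise. These vectors have the same Gram matrices for the two pairs. Therefore some orthogonal $U$ satisfies
$$U\hat SU^T=S,\qquad U\hat x=x,\qquad P_\lambda U\hat w_i=P_\lambda w_i\quad\text{if }h(\lambda)=0.$$
In Model II, extend $U$ by $Ux^+=x^+$.

The lattice $\tilde L=UL$ is self-dual, contains $x$, and is generated over $\mathbb Z[S]$ by the vectors $\tilde w_i=U\hat w_i$. The lattice $\tilde L^+=\tilde L+\mathbb Zx^+$ is self-dual and $T$-invariant. Both are rational, since the vectors $S^jx$ and $S^j(f/h)(S)w_i$ belong to $L\cap\tilde L$ and span $\mathbb R^p$.

Let $h(\lambda)=0$. Then $P_\lambda\tilde L=P_\lambda L$. Put $d=w_i-\tilde w_i$. Equality of the records shows that $P_\lambda^+d$ is orthogonal to $x^+$. It therefore lies in $\ker(\lambda-S)$ and is orthogonal to $d$. Thus $P_\lambda^+d=0$. By (1.6), the vectors $x^+,w_1,\dots,w_r$ generate $L^+$ over $\mathbb Z[T]$, and likewise for $\tilde L^+$. Hence also $P_\lambda^+\tilde L^+=P_\lambda^+L^+$.

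(3) We show that
$$f'(S)L\subset\tilde L,\qquad g'(T)L^+\subset\tilde L^+.\tag{2.2}$$
For $u\in L$ and $\tilde u\in\tilde L$,
$$\langle f'(S)u,\tilde u\rangle=\sum_{f(\lambda)=0}\langle u,B(\lambda)\tilde u\rangle.$$
If $h(\lambda)=0$, the term belongs to $\mathbb Z[\lambda]$, because $P_\lambda\tilde L=P_\lambda L$. Otherwise $B(\lambda)$ has rank one, and
$$\langle u,B(\lambda)\tilde u\rangle^2=\langle u,B(\lambda)u\rangle\langle\tilde u,B(\lambda)\tilde u\rangle\in\mathbb Z[\lambda].$$
Every term is thus an algebraic integer. The sum is rational, so it is an integer. Self-duality gives the first inclusion. The same argument with $T$ gives the second.

(4) Put $\Lambda=\mathbb Z[S]x$. The group $\Lambda+\mathbb Zx^+$ is $T$-invariant. By (1.6), it contains $\psi(T)u-\psi(S)u$ for all $u\in L$ and $\psi\in\mathbb Z[z]$. Consequently $g(S)L\subset\Lambda$ and $g'(S)L\subset\tilde L$. Define
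$$L_0=\Lambda+f'(S)L+g'(S)L.$$
The module $L/L_0$ has $r$ generators and is annihilated by $f,f',g,g'$. Its order is therefore at most $J^r$. It follows that
$$L_0\subset\tilde L\subset L_0^*,\qquad[L_0^*:L_0]\le J^{2r}.$$

The classes of $\tilde w_1,\dots,\tilde w_r$ modulo $L_0$ determine $\tilde L$. So there are at most $J^{2r^2}$ such lattices. Each determines $U$ up to one of the $2^pp!$ signed permutations, and $U$ determines $(\hat S,\hat x)$. ∎

For a symmetric integer matrix $A$, let $\nu(A)$ be the largest dimension of an eigenspace of $A$ over $\mathbb R$ or over any of the fields $\overline{\mathbb F}_q$.

LEMMA 2.2. *If $n-n^{1/5}\le t\le n$ and $k\ge C\log n$, then $P(\nu(M_t)\ge k)\le e^{-ck^2}$.*

*Proof.* For an element $\lambda$ of one of these fields, put $d_s=\dim\ker(\lambda-M_s)$. By (1.6) and (1.7), $|d_{s+1}-d_s|\le1$, and $d_{s+1}=d_s-1$ unless $x_{s+1}\perp\ker(\lambda-M_s)$.

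Call step $s$ *exceptional* if $d_{s+1}\ge d_s\ge k/2$. For a given field and a given $\lambda$, its conditional probability is at most $(1-\alpha)^{k/2}$, by (1.4).

If $d_t\ge k$, there are at least $k/2-1$ exceptional steps. This is clear if some earlier $d_s$ is below $k/2$. Otherwise we are in Model I, and every other step lowers the dimension. With $e$ exceptional steps we then have $k\le p-t+2e\le2e$.

It remains to restrict the primes. Let $D_s$ be the discriminant of the square-free part of $\chi_0\cdots\chi_s$, with $D_0=1$. Then $D_s$ divides $D_{s+1}$ and has at most $n^5$ prime factors. If $q\nmid D_s$, distinct eigenvalues of $M_0,\dots,M_s$ stay distinct modulo $q$, and these matrices stay diagonalizable. Every sequence $d_0,\dots,d_s$ over $\overline{\mathbb F}_q$ then also occurs over $\mathbb R$.

Discard the one step at which $q$ begins to divide $D_s$, and put $j=\lceil k/4-1\rceil$. If $\nu(M_t)\ge k$, there are exceptional steps $s_1<\dots<s_j$ for a single $\lambda$, which is either real or of characteristic dividing $D_{s_1}$. Given the data up to time $s_1$, there are at most $n^7$ possibilities for the field and $\lambda$. The probability is therefore at most $n^{7+j}(1-\alpha)^{jk/2}\le e^{-ck^2}$. ∎

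The following observation will be used twice. Let $A$ be a possible value of $M_t$, and let $\Lambda$ be generated over $\mathbb Z[A]$ by vectors with coordinates in the support of $\xi$. Then $\Lambda$ has full rank unless a real eigenvector of $A$ is orthogonal to all the generators. If it has full rank, Hadamard's inequality bounds its index by $\exp(Cn^2\log n)$, so
$$\text{the index of }\Lambda\text{ has at most }n^3\text{ prime factors.}\tag{2.3}$$
A prime $q$ divides the index only if an eigenvector over $\overline{\mathbb F}_q$ is orthogonal to all the generators.

LEMMA 2.3. *With probability tending to* 1, *$L$ is generated over $\mathbb Z[S]$ by at most $C\log n$ vectors with coordinates in the support of $\xi$.*

*Proof.* By Lemma 2.2 we may fix $S$ with $\nu(S)\le C\log n$. Draw $2m$ new random vectors with independent coordinates distributed as $\xi$. For a given eigenspace over a given field, the probability that some nonzero vector in it is orthogonal to $m$ specified draws is at most $P(\mathrm{Bin}(m,\alpha)<\nu(S))$. This is below $n^{-5}$ for a suitable $m=O(\log n)$.

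Apply this bound to the first $m$ vectors and the real eigenspaces. Then apply it to the other $m$ vectors and the eigenspaces modulo the primes in (2.3). With positive probability the $2m$ vectors generate $L$. ∎

Put $\ell=\lceil\alpha^{-1}\log n\rceil$. Call a finitely generated abelian group *large* if it has a quotient $(\mathbb Z/q)^\ell$, or a quotient $\mathbb Z/q^s$ with $q^s>n^{1/3}$. In particular, every infinite such group is large.

LEMMA 2.4. *Let $n-n^{1/5}\le t\le n$. With probability at least $1-e^{-cn}$, the matrix $A=M_t$ has the following property. If $\Gamma$ is an $A$-invariant group of integer vectors with large quotient, then a new random vector $w$, with independent coordinates distributed as $\xi$, satisfies*
$$P(w\in\Gamma)\le\rho:=Cn^{-1/3}.\tag{2.4}$$

*Proof.* Put $b=\lceil n^{2/3}\rceil$. Consider at least $cn$ independent vectors in $\mathbb Z^b$, of length at most $n^3$, each lying outside any given proper subgroup with probability at least $\alpha$. We claim that they generate $\mathbb Z^b$ except with probability $e^{-cn}$.

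Add the vectors one at a time. An increase in rank multiplies the covolume by at most $n^3$. Any other enlargement divides it by at least 2. Since the covolume is at least 1, there are only $O(b\log n)$ enlargements. The binomial tail bound proves the claim.

Fix a set $I$ of $b$ indices. In Model II the claim applies directly to the rows of the block $A_{I^c,I}$. In Model I, use only the first $t$ columns of $X$ and write this block as $X_{I^c}X_I^T$. Apply the claim first to the columns of $X_I$. When they generate $\mathbb Z^b$, the map $X_I^T$ is injective modulo every prime. By (1.4), the claim then applies to the conditionally independent rows of the block.

There are $e^{o(n)}$ sets $I$. So with the stated probability all these blocks are injective modulo all primes. It follows that, for every $u\not\equiv0\pmod q$, one of $u$ and $Au$ has more than $b/2$ coordinates prime to $q$.

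If the quotient by $\Gamma$ maps onto $(\mathbb Z/q)^\ell$, then (1.4) gives $P(w\in\Gamma)\le1/n$. Otherwise there is $u\not\equiv0\pmod q$ such that $\langle u,\cdot\rangle$ vanishes on $\Gamma$ modulo some $q^s>n^{1/3}$. By invariance, so does $\langle Au,\cdot\rangle$. Apply (1.5) to $u$ or to $Au$. ∎

We also need a bound for vectors that already form part of the matrix. Call an $A$-invariant lattice *thin for $A$* if its quotient is finite, large, and annihilated by a power of one maximal ideal of $\mathbb Z[z]$. Let $y_j=x_j$ in Model I, and let $y_j$ be the $j$th unit vector in Model II. Thus $y_n=x^+$.

LEMMA 2.5. *With probability tending to* 1, *no thin lattice for $T$ contains more than $n^{6/7}$ of the vectors $y_1,\dots,y_n$.*

*Proof.* Put $m=2\lceil n^{1/6}\rceil$, $k=n^{1/10}$ and $A=M_{n-m}$. Let $\mathcal E$ be the event that some thin lattice for $T$ contains the last $m$ of the $y_j$.

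Let $w_1,\dots,w_m$ be the last $m$ columns of $X$, restricted in Model II to their first $n-m$ coordinates. They are independent of each other and of $A$. On $\mathcal E$ they all lie in a thin lattice for $A$. In Model I this is the same lattice, and $A$ and $T$ agree on its quotient. In Model II it is the projection of that lattice on the first $n-m$ coordinates.

By Lemmas 2.2 and 2.4 we may condition on $A$ and assume $\nu(A)\le k$ and (2.4). The excluded probability is at most $\exp(-cn^{1/5})$. Let $Z$ be the integer lattice on which $A$ acts, and let $\Lambda_j$ be generated over $\mathbb Z[A]$ by $w_1,\dots,w_j$.

(1) For a real eigenvector $u$, the group $Z\cap u^\perp$ is invariant and has infinite quotient. So, as long as an eigenspace contains a nonzero vector orthogonal to $\Lambda_j$, the next step lowers the dimension of the space of such vectors with probability at least $1-\rho$. Hence $\Lambda_{m/2}$ has full rank except with probability $n2^m\rho^{m/2-k}$. By (2.3), at most $n^4$ maximal ideals $\mathfrak m$ then satisfy $\Lambda_{m/2}+\mathfrak mZ\ne Z$.

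(2) Put $a=\lceil\ell\log_2n\rceil$. If a finite module $G$ is large and is annihilated by a power of $\mathfrak m$, then $G/\mathfrak m^aG$ is large. Indeed, either $\mathfrak m^aG=0$ or this quotient has order at least $2^a$, whereas a $q$-group that is not large has order at most $n^{\ell/3}$.

Thus on $\mathcal E$, for one of the ideals in (1), all the groups $Z/(\Lambda_j+\mathfrak m^aZ)$ are large. The ideal $\mathfrak m$ has two generators, and $Z/\mathfrak m^aZ$ has at most $k$ generators by Nakayama's lemma. This module therefore has length at most $ka^2$. So $\Lambda_j+\mathfrak m^aZ$ can grow at most $ka^2$ times. By (2.4), each step enlarges it with probability at least $1-\rho$ while its quotient is large.

Since $ka^2=o(m)$, we obtain
$$P(\mathcal E)\le2n^42^m\rho^{m/2-ka^2}+\exp(-cn^{1/5})\le n^{-m/6+o(m)}.$$

(3) A lattice containing $n^{6/7}$ of the $y_j$ contains a fraction at least $(n^{-1/7}/2)^m$ of their $m$-subsets. By exchangeability, such a thin lattice exists with probability at most $(2n^{1/7})^mP(\mathcal E)$. This tends to zero. ∎

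LEMMA 2.6. *With probability tending to* 1,
$$\kappa\le n^{6/7}\log n,\qquad\log J\le n^{13/7}\log^2n.$$

*Proof.* Fix $q$, and regard the roots of $f$ and $g$ as elements of $\overline{\mathbb Q}_q$, with valuation $v_q(q)=1$. A vector is *primitive* if the least valuation of its coordinates is zero. Let $s_q\ge0$ be the largest integer with $q^{s_q}\le n^{1/3}$.

Let $\lambda$ be a root of $f$, with residue $\theta\in\overline{\mathbb F}_q$. Let $d$ be the size of the largest Jordan block of $S$ modulo $q$ at $\theta$. Call $\lambda$ *good* if both of the following hold.

(a) Some primitive eigenvector $u$ for $\lambda$ has $v_q(\langle x,u\rangle)\le s_q$.

(b) Either $d<\ell$, or some Jordan chain $a_0,\dots,a_{d-1}$ at $\theta$ has $\langle x,a_i\rangle\ne0$ for an $i<\ell$. Here $a_0$ is an eigenvector and $(S-\theta)a_i=a_{i-1}$.

Otherwise call $\lambda$ *bad*. Classify the roots $\mu$ of $g$ in the same way, using $T$ and $x^+$.

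(1) *Bad roots are rare.* Fix any primitive eigenvector $u$ for $\lambda$. The lattice
$$\{w\in L:\ v_q(\langle w,u\rangle)>s_q\}$$
is thin for $S$. Indeed, its quotient has exponent $q^{s_q+1}$, and embeds in a quotient of the valuation ring on which $z$ acts as $\lambda$.

If $d\ge\ell$, fix also a chain of length $d$. The integer vectors orthogonal modulo $q$ to $a_0,\dots,a_{\ell-1}$ form a second thin lattice, whose quotient has dimension at least $\ell$ over $\mathbb F_q$. If $\lambda$ is bad, then $x$ lies in one of these two lattices, which depend only on $S$. The same holds for $\mu$, $x^+$ and $T$.

Put
$$W=\sum_q\log q\,\Big(\sum_{\lambda\text{ bad}}v_q(f'(\lambda))+\sum_{\mu\text{ bad}}v_q(g'(\mu))\Big).$$
The terms are nonnegative. Taken over all roots, their sum is
$$\log|\operatorname{disc}f\cdot\operatorname{disc}g|\le Cn^2\log n.$$

Let $\Omega$ be the event that $S$ has property (2.4) and that the conclusion of Lemma 2.5 holds. Then $P(\Omega)\to1$. Given an $S$ with property (2.4), each root of $f$ is bad with probability at most $2\rho$.

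For the roots of $g$, note that the definition of a bad root and the event in Lemma 2.5 are unaffected by renumbering. In taking expectations on that event we may therefore replace $x^+$ by a uniformly chosen $y_j$. Each root is bad for at most $2n^{6/7}$ values of $j$. Thus, if $B_2$ is the number of bad roots for the prime 2,
$$E[W1_\Omega]\le Cn^{13/7}\log n,\qquad E[B_21_\Omega]\le Cn^{6/7}.\tag{2.5}$$

(2) *Good roots are separated.* If $\lambda$ and $\mu$ are good, then (1.7) gives
$$v_q(\lambda-\mu)\le2s_q.\tag{2.6}$$
In particular they are distinct, so $\kappa\le B_2$.

Suppose they have the same residue $\theta$, with largest Jordan blocks of sizes $d,d^+\ge\ell$. From the chains in (b) form $a(t)=\sum a_it^i$ and $a^+(t)=\sum a_i^+t^i$. Then
$$(S-\theta-t)a(t)\equiv0\pmod{t^d},\qquad(T-\theta-t)a^+(t)\equiv0\pmod{t^{d^+}}.$$
By (1.6) and the symmetry of $T$,
$$\langle x,a(t)\rangle\langle x^+,a^+(t)\rangle\equiv0\pmod{t^{\min(d,d^+)}}.$$
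The left side vanishes to order less than $2\ell$. So $\min(d,d^+)\le2\ell$, and this is also true if one of the sizes is below $\ell$.

Put $\nu=\max(\nu(S),\nu(T))$. One of the two algebraic multiplicities of $\theta$ is then at most $2\ell\nu$. Summing over $\theta$ shows that at most $4n\ell\nu$ pairs of good roots have equal residues.

(3) *The index.* Let $\mathcal O$ be the ring of integers of a splitting field of $fg$ over $\mathbb Q_q$. Normalize the length of $\mathcal O$-modules so that $\mathcal O/(\beta)$ has length $v_q(\beta)$. Then $\mathcal O[z]/(f,f',g,g')$ has length $v_q(J)$.

For any $\mathcal O$-algebra $R$, the length of $R/(\beta\gamma)$ is at most the sum of the lengths of $R/(\beta)$ and $R/(\gamma)$. Apply this to the linear factors of $f$ and $g$, separating the bad factors first. A bad factor $z-\lambda$ contributes at most $v_q(f'(\lambda))$, and similarly for $g$. What remains is bounded by the valuation of the resultant of the two products of good factors. Hence
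$$v_q(J)\le\sum_{\lambda\text{ bad}}v_q(f'(\lambda))+\sum_{\mu\text{ bad}}v_q(g'(\mu))+\sum_{\lambda,\mu\text{ good}}v_q(\lambda-\mu).$$
By (2), the last sum is at most $8n\ell\nu s_q$, which is zero for $q>n^{1/3}$. Therefore
$$\log J\le W+Cn^{4/3}\ell\nu\log n.$$
Lemma 2.2, (2.5) and Markov's inequality finish the proof. ∎

We can now define the lists. If two spectra violate the bounds of Lemma 2.6, their list is empty. Otherwise it consists of the matrices $T$ arising from the pairs in Lemma 2.1, with $r=\lceil C\log n\rceil$. Its size is at most $\exp(Cn^{13/7}\log^4n)\le\exp(n^{15/8})$. By Lemmas 2.3 and 2.6 it contains $M_n$ with probability tending to 1.

In Model II we have $M_n=X$. In Model I we pass from $XX^T$ to $X$ by the coin-weighing argument of Erdős and Rényi [4]. Let $Y$ consist of the first $k=\lceil C_1n/\log n\rceil$ rows of $X$. Let $d$ be the difference of two possible rows, with at least $\sqrt n$ nonzero coordinates. By (1.5) with a large prime modulus,
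$$P(Yd=0)\le(Cn^{-1/4})^k.$$
There are at most $C^n$ such differences. For $C_1$ large, with probability tending to 1 none of them satisfies $Yd=0$.

For such a $Y$, the matrix $XX^T$ determines each remaining row up to fewer than $\sqrt n$ coordinates. There are at most $C^{kn}$ choices of $Y$. So each value of $XX^T$ leaves at most $C^{kn}(Cn)^{p\sqrt n}\le\exp(Cn^2/\log n)$ candidates. This completes the proof of Theorem 2.1. ∎

## 3. LIMIT THEOREMS FOR THE ENTROPY

THEOREM 3.1. *Assume* (1.1) *and either* (1.2) *or* (1.3). *Then*
$$H(\chi_{n-1},\chi_n)/H(X)\to1.$$
*In particular, at least one of the two spectra has entropy at least $(\frac12-o(1))H(X)$.*

*Proof.* Given the two spectra, first specify whether $X$ is on their list, and then specify $X$. By Theorem 2.1,
$$H(X\mid\chi_{n-1},\chi_n)\le\log2+Cn^2/\log n+o(n^2).$$
The spectra are functions of $X$, and $H(X)\ge cn^2$. The last assertion follows from subadditivity. ∎

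This does not say which of the two spectra has large entropy. The next theorem applies at every sample size, and to almost every sample. Let $\pi_n(\chi)=P(\chi_n=\chi)$.

THEOREM 3.2. *Assume* (1.1) *and either* (1.2) *or* (1.3). *With probability tending to* 1,
$$\tfrac14H(X)-\frac{Cn^2}{\log n}\le-\log\pi_n(\chi_n)\le H(X)+\frac{Cn^2}{\log n}.$$
*In particular, $H(\chi_n)\ge(\frac14-o(1))H(X)$.*

*Proof.* Minus the logarithm of the probability of the observed $X$ is a sum of bounded independent variables, with mean $H(X)$ and variance $O(n^2)$. Chebyshev's inequality gives the upper bound. It also shows that
$$\text{any set of at most }\exp(H(X)-n^2/\log n)\text{ values of }X\text{ has probability }o(1).\tag{3.1}$$

For the lower bound we recover $\chi_{n-1}$ from four versions of $\chi_n$. Write $x=a_0+b_0$, where $a_0$ is supported on the first $\lfloor p/2\rfloor$ coordinates and $b_0$ on the others. Let $a_1,b_1$ be independent copies of these parts. Let $\chi^{ij}$ be the value of $\chi_n$ when $x$ is replaced by $x^{ij}=a_i+b_j$. Put
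$$\Pi=\prod\Big(\sqrt{\chi^{00}}\pm\sqrt{\chi^{01}}\pm\sqrt{\chi^{10}}\pm\sqrt{\chi^{11}}\Big),$$
the product being over the eight choices of signs. This is a form of degree four in the $\chi^{ij}$, and so a polynomial in $z$ of degree at most $4n$.

LEMMA 3.1. *Every eigenvalue of $S$ is a root of $\Pi$, and $P(\Pi\equiv0)\to0$.*

*Proof.* At an eigenvalue $\lambda$, the adjugate of $\lambda-S$ is symmetric and has rank at most one. It therefore equals $-uu^T$ for a complex vector $u$. By (1.8), $\chi^{ij}(\lambda)=\langle u,x^{ij}\rangle^2$. Since $x^{00}-x^{01}-x^{10}+x^{11}=0$, one factor of $\Pi(\lambda)$ vanishes.

For the second assertion, expand $(\chi_n/(\varepsilon\chi_{n-1}))^{1/2}$ in powers of $1/z$. By (1.8), the expansions in Models I and II are respectively
$$1-\frac{|x|^2}{2z}-\frac{4\langle x,Sx\rangle+|x|^4}{8z^2}+\cdots,\qquad1-\frac{|x|^2}{2z^2}-\frac{\langle x,Sx\rangle}{2z^3}+\cdots.$$
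If $\Pi\equiv0$, a signed sum of the four corresponding series vanishes. The constant terms force two signs of each kind. The patterns $(-1)^i$ and $(-1)^j$ give $|a_0|^2=|a_1|^2$ and $|b_0|^2=|b_1|^2$, respectively. The pattern $(-1)^{i+j}$ forces $\langle a,Sb\rangle$, where $a=a_0-a_1$ and $b=b_0-b_1$, to take a value determined by the $a_i$ and $b_j$.

We use the Kolmogorov–Rogozin inequality [11]: a sum of $m$ independent variables, each with all atoms at most $1-c$, has all atoms at most $Cm^{-1/2}$. By (1.1), $\xi^2$ is not constant. So the first two events have probability $O(n^{-1/2})$.

With probability tending to 1, both $a$ and $b$ have at least $cn$ nonzero coordinates. Fix such values of the $a_i$ and $b_j$. In Model II, $\langle a,Sb\rangle$ is a sum of at least $cn^2$ nonzero multiples of independent copies of $\xi$. In Model I it equals $\sum_{j<n}\langle a,x_j\rangle\langle b,x_j\rangle$. Each term is a product of two independent factors and has all atoms at most $1-\alpha^2$. The inequality applies in both cases. ∎

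Let $\mathcal A$ be the set of spectra whose probability exceeds $\exp(-\frac14H(X)+C_2n^2/\log n)$. Two applications of the Cauchy–Schwarz inequality given $S$, followed by Jensen's inequality, show that
$$P(\text{all four }\chi^{ij}\in\mathcal A)\ge P(\chi_n\in\mathcal A)^4.\tag{3.2}$$

If $\Pi\not\equiv0$, the four polynomials leave at most $\binom{4n+p}{p}\le2^{5n}$ possibilities for $\chi_{n-1}$. By Theorem 2.1 and Lemma 3.1, outside an event of probability $o(1)$, the event on the left of (3.2) therefore confines $X$ to a fixed set of size at most
$$|\mathcal A|^4\,2^{5n}\exp(Cn^2/\log n).$$
For $C_2$ large this is at most $\exp(H(X)-n^2/\log n)$. Now (3.1) and (3.2) give $P(\chi_n\in\mathcal A)\to0$. ∎

EXAMPLE 3.1. Let $X$ consist of $np$ fair zero-one variables, with $p=\lfloor n/2\rfloor$. Rounded to any fixed polynomial precision, the eigenvalues of $XX^T$ carry $O(n\log n)$ bits. Their exact values carry at least $(\frac14-o(1))np$ bits. Together with the eigenvalues obtained without the last observation, they carry $(1-o(1))np$ bits.

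## 4. THE NUMBER OF DISTINCT SPECTRA

THEOREM 4.1. *Let $\mathcal D$ be a fixed set of $k\ge2$ integers containing* 0, *and fix $c_0>0$.*

(i) *For $c_0n\le p\le n$, as $X$ ranges over the $p\times n$ matrices with elements in $\mathcal D$, the matrix $XX^T$ has at least $k^{np/2-Cn^2/\log n}$ distinct spectra.*

(ii) *The symmetric $n\times n$ matrices with zero diagonal and elements in $\mathcal D$ have at least $k^{n^2/4-Cn^{15/8}}$ distinct spectra.*

*Here $C$ depends only on $\mathcal D$ and $c_0$.*

*Proof.* Divide $\mathcal D$ by its greatest common divisor. The uniform law on $\mathcal D$ then satisfies (1.1). Let $N_t$ be the number of possible values of $\chi_t$. Taking $x_n=0$ shows that $N_{n-1}\le N_n$.

The lists of Theorem 2.1 cover at least half of all values of $X$, and at most $N_n^2$ lists are needed. This proves (ii), and also (i) under (1.2). If $p>n-n^{1/5}$, apply the result with $\lfloor n-n^{1/5}\rfloor$ rows and set the remaining rows equal to zero. ∎

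COROLLARY 4.1. *Consider the adjacency spectra of the labelled graphs on $n$ vertices.*

(i) *There are at least $2^{n^2/4-O(n^{15/8})}$ distinct spectra.*

(ii) *Almost every graph shares its spectrum with a fraction at most $2^{-n^2/8+o(n^2)}$ of all graphs.*

(iii) *For almost every graph, at most $n\exp(n^{15/8})$ graphs have both the same spectrum and the same spectrum after deletion of the last vertex.*

*Proof.* Parts (i) and (ii) are Theorems 4.1 and 3.2 for fair zero-one elements. For (iii), partition the graphs according to their pair of spectra. In a class larger than the stated bound, at most a fraction $1/n$ of the members are on the list. Since almost all graphs are on their lists, these classes have total probability $o(1)$. ∎

*Remark* 4.1. The conjectures mentioned in Section 1 suggest that the constant $\frac14$ in Theorem 3.2 can be replaced by 1. This is not proved here. Nor do we prove that two spectra determine the data exactly, or that the lists can be computed efficiently. The condition $n-p\ge n^{1/5}$ is used to remove $m$ columns in Lemma 2.5. Matrices of signs are not covered, since Lemma 2.2 fails for them modulo 2.
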